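# ENFORCING INEQUALITIES OF BOUNDED DEFICIENCY FOR ACYCLIC INDEPENDENCE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouilhoux, Labbé, Mahjoub, and Yaman generate facets of independence system polytopes by substituting node sets for nodes, and they ask how generated inequalities can be separated. Substitution preserves the deficiency $\beta=\sum_v a_v-\alpha$ of an inequality $ax\le\alpha$ with nonnegative integer coefficients. For node sets that must be acyclic in given digraphs on $n$ nodes, we determine the worst-case size of a linear relaxation, with extra variables allowed, that implies all valid inequalities of deficiency at most $\beta$. For $\beta\ge5$ and $n$ large in terms of $\beta$, this size is $n^{\Theta(\beta)}$ for one digraph and $n^{\Theta(\beta\log n)}$ for two, with absolute constants in the exponents. Moreover, for every fixed facet other than a bound or a circuit inequality, the facets obtained from it by substitution need worst-case size $n^{\Theta(\log n)}$ when one digraph per original circuit is allowed. The lower bounds are unconditional and concern linear programs only.

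**Key words.** polyhedral combinatorics, independence system polytope, acyclic induced subgraph, separation, extended formulations

**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction

Let $D_1,\dots,D_m$ be digraphs on a common set $V$ of $n$ nodes. The subsets of $V$ that induce an acyclic subgraph in each digraph form an independence system, whose polytope we denote by $P(D_1,\dots,D_m)$. For $m=1$ this is the acyclic induced subgraph polytope. An undirected version of the problem with several graphs is studied in [1]. The system may have exponentially many circuits, but shortest path computations separate the circuit inequalities.

Fouilhoux, Labbé, Mahjoub, and Yaman [8] give procedures that generate facets of independence system polytopes. Several of them rest on one operation, the substitution of a node set for a node [8, Theorem 4.1]. They separate one generated class, the acyclic wheel inequalities with a hub of fixed size, by enumeration and shortest paths. They suggest that other generated classes can be treated similarly and leave this for future work. Their routine can be rewritten, with node potentials, as a linear program of polynomial size.

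We determine how far this approach extends for substitution. The relevant parameter of an inequality $ax\le\alpha$, with $a$ nonnegative and integer, is its *deficiency* $\sum_va_v-\alpha$, which substitution preserves. Let $s_m(n,\beta)$ be the least $s$ such that every $P(D_1,\dots,D_m)$ on $n$ nodes has a linear relaxation of size at most $s$, with extra variables allowed, that implies all valid inequalities of deficiency at most $\beta$. We prove that there are absolute constants $c,C>0$ such that, for $\beta\ge5$ and $n\ge n_0(\beta)$,

$$n^{c\beta}\le s_1(n,\beta)\le n^{C\beta},\qquad n^{c\beta\log n}\le s_m(n,\beta)\le n^{C\beta\log n}\quad(2\le m\le n).$$

We also show that substitution alone causes a superpolynomial lower bound. Fix any facet, other than a bound or a circuit inequality, of a system with $m$ circuits. In systems given by $m$ digraphs, the facets obtained from it by substitution need worst-case size $n^{\Theta(\log n)}$. For the triangle inequality, three digraphs suffice. Thus polynomial-size programs handle all substitutions of a fixed facet in one digraph, but not in several.

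Inequalities of bounded deficiency have been studied in set covering through the more general notion of pitch. Bienstock and Zuckerberg [2] enforce those of fixed pitch in size polynomial in the number of circuits; see also [14]. Fiorini, Huynh, and Weltge [7] replace the list of circuits by a monotone Boolean formula. For our systems their theorem gives size $n^{O(\beta\log n)}$, the best earlier bound that we know of even for one digraph. The theorem of Karchmer and Wigderson [11] on formulas for connectivity limits that construction, but says nothing about other linear programs. We show that the bound from [7] has the optimal order of exponent, in both $n$ and $\beta$, for two digraphs, and we remove its factor $\log n$ for one.

Our lower bounds use a theorem of Kothari, Meka, and Raghavendra [12]. The comparison of linear with faster growth when violations are multiplied comes from Rothvoß [16] and Göös, Jain, and Watson [9]. The layered digraphs are in the spirit of Raz and McKenzie [15], and the parity systems on expanders are those used by Grigoriev [10]. The new ingredient is Lemma 3.3, which multiplies violations along independently ordered paths at a random scale. Our upper bound adapts the feedback vertex set algorithm of Chen et al. [5], which builds on Marx's important separators [13], to a relaxation of Sherali–Adams type [17].

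Section 2 collects notation and quoted results. Section 3 proves a general lower bound and applies it to substitution and to two digraphs. Section 4 treats one digraph, and section 5 lists open questions.

## 2. Definitions and notation

We describe an independence system by its hypergraph $H=(V,E)$ of circuits, each with at least two nodes, and write $P(H)$ for its polytope. Digraphs have no loops, and logarithms are in base two. A *cover* is the complement of an independent set. With $y=\mathbf 1-x$, an inequality of deficiency $\beta$ reads $ay\ge\beta$. Here $a$ is always a nonnegative integer vector and $\beta$ is an integer. We write $y(S)=\sum_{v\in S}y_v$. The *circuit inequalities* are $y(e)\ge1$ for $e\in E$, and the *bounds* are $0\le y_v\le1$.

Let $ay\ge\beta$ define a facet of $P(H_0)$, where $H_0=(U,E)$, and suppose that it is not a bound. *Substitution* replaces the nodes $i\in U$ by disjoint nonempty sets $S_i$, and each circuit $e$ by $\bigcup_{i\in e}S_i$. By [8, Theorem 4.1], applied once per node,

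$$\sum_{i\in U}a_i\,y(S_i)\ge\beta\tag{1}$$

defines a facet for the resulting hypergraph.

A *formulation of size $s$* for $P(H)$ is a polytope $Q$, with $P(H)\subseteq Q\subseteq[0,1]^V$, that is an affine image of a polyhedron defined by $s$ inequalities and any number of equations. It *enforces* the inequalities that are valid for $Q$. If it enforces a family of inequalities, then the matrix of their slacks at the independent sets has nonnegative rank at most $s+1$ [18, 4].

For $f:\{0,1\}^M\to\mathbb R_+$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a nonnegative combination of conjunctions of at most $d$ literals.

**THEOREM 2.1** ([12, Theorem 1.7]). *There are constants $c_0,C_0>0$ and, for each $b$, a function $\psi:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. Let $f:\{0,1\}^M\to\mathbb R_+$ be nonzero, let $\eta>0$, and let $b\ge C_0\log M'$, where $M'=\max\{2,M,\lceil\max f/\eta\rceil\}$. Then the matrix with entries $f(\psi(\xi_1,\zeta_1),\dots,\psi(\xi_M,\zeta_M))$, indexed by $\xi$ and $\zeta$, has nonnegative rank at least*

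$$2^{c_0b(\deg_+(f+\eta)-8\deg f)}.$$

The statement in [12] assumes that $f$ has mean one and that $\eta\ge1/M$. To get the form above, divide $f$ by its mean and add dummy variables until there are $M'$. Dummy variables only repeat rows and columns, and they change neither degree.

**PROPOSITION 2.2** (from [7]). *For $\beta\ge 1$ and $m\le n$, we have $s_m(n,\beta)\le n^{O(\beta\log n)}$.*

*Proof.* An inequality of deficiency at most $\beta$ has pitch at most $\beta$. By [7, Theorem 4], if a monotone formula of size $L$ defines the covers, then a formulation of size $2nL^\beta$ enforces all valid inequalities of pitch at most $\beta$.

In one digraph, let $R_j(u,v)$ say that every walk from $u$ to $v$ with between $1$ and $2^j$ arcs meets the support of $y$. Then $R_0(u,v)$ is $y_u\vee y_v$ or is true, and

$$R_{j+1}(u,v)=R_j(u,v)\wedge\bigwedge_w\big(R_j(u,w)\vee R_j(w,v)\big).$$

The conjunction of $R_{\lceil\log n\rceil}(v,v)$ over all nodes and digraphs defines the covers and has size $n^{O(\log n)}$. $\square$

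## 3. A general lower bound and its applications

### 3.1. Patterns and certificates

A *pattern* has a finite set $U$ of *types* and a finite set $E$ of *lines*. Each type $i$ has a finite set $W_i$ of *slots* with nonnegative integer weights $a_w$. Line $e$ *uses* a subset $W_{i,e}\subseteq W_i$. Put $E(i)=\{e:W_{i,e}\ne\emptyset\}$ and $\Delta=\max_i|E(i)|$. We assume that the sets $E(i)$ are nonempty and cover $E$. Two lines are *disjoint* if they use no common slot.

A *group* is a pair $g=(i,G)$ with $\emptyset\ne G\subseteq E(i)$. It *contains* the lines in $G$, and it is *full* if $G=E(i)$. Its cost $c(g)=c(i,G)$ is the weight of $\bigcup_{e\in G}W_{i,e}$. We put $c(i,\emptyset)=0$ and $c^*=\max_gc(g)$.

A *partition* $\pi$ is a set of groups such that each line is contained in exactly one of them. Its cost is $c(\pi)=\sum_{g\in\pi}c(g)$. The pattern comes with an integer $\beta\ge1$ such that all partitions cost at least $\beta$. For each line we fix a *default group* containing only that line. Groups with no common lines can then be *completed* to a partition by adding default groups.

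Let $r\ge1$. An *$r$-certificate* is a family of real numbers $\lambda_\pi$, possibly negative, with sum one, such that

$$\lambda(\Gamma):=\sum_{\pi\supseteq\Gamma}\lambda_\pi\ge0\ \text{ for every set $\Gamma$ of at most $r$ groups},\qquad \gamma:=\beta-\sum_\pi\lambda_\pi c(\pi)>0.$$

Put $\|\lambda\|=\sum_\pi|\lambda_\pi|$ and $\rho=\lfloor r/2\rfloor+2$. An integer $k\ge2$ is *admissible* if

$$\|\lambda\|\,2^{|E|}\,c^*|E|\,(k+2)\,\big(2^{\Delta+1}/k\big)^{\rho}\le\gamma/4.\tag{2}$$

**LEMMA 3.1.** *Suppose that the groups have weights $x_g\ge0$, that the groups containing any given line have total weight one, and that $\sum_gx_gc(g)<\beta$. Then there is a $1$-certificate with an admissible $k$.*

*Proof.* Let $\pi_g$ and $\pi_0$ be the completions of $\{g\}$ and of $\emptyset$, and let $X=\sum_gx_g$. Give weight $x_g$ to each $\pi_g$ and weight $1-X$ to $\pi_0$, adding weights when partitions coincide. The weights sum to one. The default group of a line is added during completion with total weight $(X-1)+(1-X)=0$. Hence $\lambda(\{g\})=x_g$ for every $g$, and $\sum_\pi\lambda_\pi c(\pi)=\sum_gx_gc(g)<\beta$. Since $\rho=2$, the left side of (2) is $O(1/k)$. $\square$

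### 3.2. A degree bound

Let $N\ge2$. The *positions* of type $i$ form a copy $\Omega_i$ of $\mathbb Z_N^{E(i)}$. Line $e$ visits all positions of all types $i$ with $e\in E(i)$. It sorts them by $v_e\in\{0,\dots,N-1\}$, and it breaks ties by a fixed order on the pairs $\big(i,(v_{e'}-v_e)_{e'\in E(i)}\big)$, with differences taken modulo $N$. Let $\operatorname{pos}_e(v)\in\{1,\dots,L_e\}$ be the place of $v$ in this order. The line consists of $N$ consecutive *blocks* of length $B_e=L_e/N$, one for each value of $v_e$, and

$$\operatorname{pos}_e(v-\delta\mathbf 1)\equiv\operatorname{pos}_e(v)-\delta B_e\pmod{L_e}\qquad(\delta\in\mathbb Z).\tag{3}$$

Introduce Boolean variables $z_{e,t}$ for $1\le t<L_e$, and constants $z_{e,0}=0$ and $z_{e,L_e}=1$. Line $e$ *rises* at $v$ if $z_{e,t-1}=0$ and $z_{e,t}=1$ for $t=\operatorname{pos}_e(v)$. Let $G_v(z)$ be the set of lines rising at $v$, and define

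$$f(z)=\sum_{i\in U}\sum_{v\in\Omega_i}c(i,G_v(z))-\beta.$$

Every line rises somewhere. Choosing one rise per line, and grouping the lines by the chosen positions, gives a partition of cost at most $f(z)+\beta$. Thus $f\ge0$. Also $\deg f\le2\Delta$.

For $g=(i,G)$, define a distribution $\mu_g$ on the variables of the lines in $G$ as follows: choose $v\in\Omega_i$ uniformly, and set $z_{e,t}=1$ exactly when $t\ge\operatorname{pos}_e(v)$. For a partition $\pi$, let $\mu_\pi$ be the product of the $\mu_g$ over $g\in\pi$.

Let $T$ be a conjunction of literals. We write $\mu(T)$ for the probability that the literals of $T$ on the variables of $\mu$ hold. Let $J_e$ be the set of $t_0\in\{1,\dots,L_e\}$ for which the assignment "$z_{e,t}=1$ exactly when $t\ge t_0$" satisfies the literals of $T$ on line $e$. This set is an interval. Given an integer $K\ge3$, call $e$ *narrow* if $|J_e|<KB_e$. Put $h=\lfloor\log_{2k}(N/K)\rfloor$, and assume $h\ge1$.

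**LEMMA 3.2.** *For each group $g=(i,G)$ there is a distribution $\nu_g$ on the variables of its lines, under which each line rises at most $k+2$ times, with the following property. If a conjunction $T$ has at most $h/2$ literals on these lines, and one of these lines is narrow, then $\nu_g(T)\ge k\,2^{-\Delta-1}\mu_g(T)$.*

*Proof.* Let $s_j=K(2k)^{j-1}$, so that $s_{h+1}\le N$. Let $O$ be the set of integer vectors $(\operatorname{pos}_e(v)-\delta B_e)_{e\in G}$ with $v\in\Omega_i$ and $\delta\in\{0,\dots,N\}$. Coordinate $e$ lies in $(-L_e,L_e]$. By (3), the residues of all coordinates are determined by the single position $v-\delta\mathbf 1$. Hence $|O|\le2^\Delta|\Omega_i|$.

To sample $\nu_g$, choose $j\in\{1,\dots,h\}$ and $o\in O$ uniformly and independently. Set the variable $z_{e,t}$ to one exactly when

$$\big\lfloor(t-o_e)/(s_jB_e)\big\rfloor$$

is even and nonnegative, or is at least $2k-2$. As a function of $t\in\mathbb Z$, this rule has $k$ rises. The two constant ends add at most two more.

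There are $|\Omega_i|\mu_g(T)$ positions $v\in\Omega_i$ with $\operatorname{pos}_e(v)\in J_e$ for all $e\in G$. Fix one of them. For $l\in\{0,\dots,k-1\}$, consider the vector $o\in O$ with

$$o_e=\operatorname{pos}_e(v)-2ls_jB_e.$$

The assignment given by $(j,o)$ can differ from the one given by $v$ only at variables $z_{e,t}$ with

$$s_j\le|t-\operatorname{pos}_e(v)|/B_e<s_{j+1}.$$

Each literal meets this condition for at most one $j$. So for at least $h/2$ values of $j$, all $k$ values of $l$ give assignments that satisfy the literals of $T$ on $G$.

For fixed $j$, different pairs $(v,l)$ give different vectors $o$. Indeed, on a narrow line we have $|J_e|<s_jB_e$, so $o_e$ determines both $l$ and $\operatorname{pos}_e(v)$. Therefore

$$\nu_g(T)\ge\frac{|\Omega_i|\mu_g(T)\cdot(h/2)\cdot k}{h\,|O|}\ge k\,2^{-\Delta-1}\mu_g(T).\qquad\square$$

**LEMMA 3.3.** *Suppose that the pattern has an $r$-certificate with an admissible $k$, and let $\eta=\min\{1,\gamma/4\}$. There is a $K$ such that $\deg_+(f+\eta)>rh/4$ for all large $N$.*

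*Proof.* Choose $\varepsilon>0$ with $\varepsilon\|\lambda\|c^*|E|\le\gamma/4$. Choose $K$ so large that both numbers $(1\pm2/K)^{-|E|}$ are within $\varepsilon$ of one. For $A\subseteq\pi$, obtain $\mu_{\pi,A}$ from $\mu_\pi$ by replacing $\mu_g$ with $\nu_g$ for each $g\in A$. Consider the signed measure

$$\Lambda=\sum_\pi\Big[(\lambda_\pi+\varepsilon|\lambda_\pi|)\,\mu_\pi+|\lambda_\pi|\,\big(2^{\Delta+1}/k\big)^\rho\sum_{A\subseteq\pi,\ |A|=\rho}\mu_{\pi,A}\Big].\tag{4}$$

It suffices to show that $\Lambda(T)\ge0$ for every conjunction $T$ of at most $rh/4$ literals, and that the integral $\Lambda(f+\eta)$ is negative.

Fix such a $T$. Let $\Gamma(\pi)$ be the set of groups of $\pi$ that contain a narrow line. We split the partitions into two classes.

*Partitions with $|\Gamma(\pi)|>r$.* Fewer than $r/2$ groups of $\pi$ carry more than $h/2$ literals. Hence some $\rho$ groups of $\Gamma(\pi)$ satisfy the hypotheses of Lemma 3.2. For this set $A$ of groups, $(2^{\Delta+1}/k)^\rho\mu_{\pi,A}(T)\ge\mu_\pi(T)$. So the bracket of $\pi$ in (4) is nonnegative on $T$.

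*Partitions with $|\Gamma(\pi)|\le r$.* The interval $J_e$ contains at least $|J_e|/B_e-2$ whole blocks and meets at most $|J_e|/B_e+2$ blocks. Under $\mu_g$, the blocks selected on different lines are independent and uniform. So if $g=(i,G)$ contains no narrow line, then $\mu_g(T)$ lies between the two numbers $(1\pm2/K)^{|G|}\prod_{e\in G}|J_e|/L_e$. For $\Gamma=\Gamma(\pi)$, put

$$\theta_\Gamma=\prod_{g\in\Gamma}\mu_g(T)\prod_{e\text{ in no group of }\Gamma}\frac{|J_e|}{L_e}.$$

By the choice of $K$, we have $|\mu_\pi(T)-\theta_\Gamma|\le\varepsilon\mu_\pi(T)$. The bracket of $\pi$ is therefore at least $\lambda_\pi\theta_\Gamma$ on $T$. The groups of $\Gamma$ contain all narrow lines, so a partition $\pi'$ satisfies $\Gamma(\pi')=\Gamma$ exactly when $\pi'\supseteq\Gamma$. This class thus contributes at least $\sum_\Gamma\lambda(\Gamma)\theta_\Gamma\ge0$, where the sum runs over the sets $\Gamma$ that occur. We conclude that $\Lambda(T)\ge0$.

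Under $\mu_\pi$, the chosen positions are distinct with probability $1-O(1/N)$, and in that case $f=c(\pi)-\beta$. Since $\eta\le\beta$, we have $f+\eta\le c^*|E|$ on the support of $\mu_\pi$, and $f+\eta\le c^*|E|(k+2)$ on the support of $\mu_{\pi,A}$. Each $\pi$ has at most $2^{|E|}$ subsets $A$. By (2) and the choice of $\varepsilon$,

$$\Lambda(f+\eta)\le-\gamma+\eta+O(1/N)+\gamma/4+\gamma/4,$$

which is negative for large $N$. $\square$

### 3.3. From patterns to digraphs

Let $b=\lceil C_0(\Delta+1)\log N\rceil$, and call the elements of $\{0,1\}^b$ *pointers*. The variables *at* $v\in\Omega_i$ are the variables $z_{e,t}$ with $e\in E(i)$ and $t\in\{\operatorname{pos}_e(v)-1,\operatorname{pos}_e(v)\}$. The nodes are the triples $(v,w,p)$, where $v\in\Omega_i$, $w\in W_i$, and $p$ assigns a pointer to each variable at $v$.

*Layer $t$* of line $e$ consists of the nodes $(v,w,p)$ such that $e$ uses $w$ and $\operatorname{pos}_e(v)=t$. The digraph $D_e$ has an arc from a node of layer $t$ to a node of layer $t+1$ when both give the same pointer to $z_{e,t}$. It also has all arcs from layer $L_e$ to layer $1$. The layers of disjoint lines share no node. Hence the digraphs of pairwise disjoint lines can be merged into one without changing the independence system.

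Let $\zeta$ assign a pointer to every variable. Let $S(\zeta)$ be the set of nodes whose pointers agree with $\zeta$; it has one node for each pair $(v,w)$. Consider the inequality

$$\sum_{(v,w,p)\in S(\zeta)}a_w\,y_{(v,w,p)}\ge\beta.\tag{5}$$

Within $S(\zeta)$, consecutive layers of a line are completely joined. A cover therefore contains, for each line, all nodes of $S(\zeta)$ in some layer. Grouping the lines by the positions of these layers gives a partition, whose cost is at most the left side of (5). So (5) is valid.

**THEOREM 3.4.** *Suppose that a pattern has an $r$-certificate with an admissible $k$. For every sufficiently large $n$, one can choose $N$ and add isolated nodes so that the digraphs $D_e$ have $n$ nodes and every formulation enforcing all inequalities (5) has size at least $n^{c\,r\log n}$. Here $c>0$ depends only on $\Delta$ and $k$.*

*Proof.* Let $\xi$ assign an element of $\{0,1\}^b$ to every variable. For a node $(v,w,p)$, give each variable $z_{e,t}$ at $v$ the value $\psi(\xi_{e,t},p_{e,t})$. Put the node in $F(\xi)$ if some line using $w$ then rises at $v$.

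A directed cycle of $D_e$ contains a path through the layers $1,\dots,L_e$. This path gives one pointer, and hence one value, to each variable of $e$. These values rise somewhere, so the path meets $F(\xi)$. Thus $F(\xi)$ is a cover. The slack of (5) at this cover is $f(z)$, where $z_{e,t}=\psi(\xi_{e,t},\zeta_{e,t})$.

For large $N$, the number of variables and $\lceil\max f/\eta\rceil$ are both at most $N^{\Delta+1}$. By Theorem 2.1 and Lemma 3.3, the size $s$ of the formulation satisfies

$$s+1\ge2^{c_0b(rh/4-16\Delta)}.$$

For large $N$ we also have $h\ge\log N/(2\log(2k))$, and the number of nodes is at most $\sum_i|W_i|N^\Delta2^{2\Delta b}\le N^d$, where $d$ depends only on $\Delta$. Taking $N=\lfloor n^{1/d}\rfloor$ gives the bound. $\square$

### 3.4. Application: Substitution in a fixed facet

**COROLLARY 3.5.** *Let $H_0=(U,E)$ have $m$ circuits and no isolated node. Let $ay\ge\beta$ define a facet of $P(H_0)$ that is not defined by a bound or a circuit inequality. For all large $n$ there are $m$ digraphs on $n$ nodes, and a family of facet-defining inequalities for their polytope, such that*

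(i) *each member is an inequality (1) on an induced subhypergraph obtained from $H_0$ by substitution;*

(ii) *every formulation enforcing the family has size $n^{\Omega(\log n)}$.*

*The constant in (ii) depends on $H_0$ and on the facet.*

*Proof.* Take the nodes of $H_0$ as types and its circuits as lines. Type $i$ has one slot, of weight $a_i$, which is used by the circuits containing $i$. The types in a partition form a cover of $H_0$, so partitions cost at least $\beta$.

Since $P(H_0)$ is full dimensional, the bounds and circuit inequalities do not imply the given facet. So some $y^*\in[0,1]^U$ satisfies $y^*(e)\ge1$ for all $e$ and $ay^*<\beta$. In particular, $\beta\ge1$. Put

$$x_{(i,G)}=y^*_i\prod_{e\in G}\frac1{y^*(e)}\prod_{e\in E(i)\setminus G}\Big(1-\frac1{y^*(e)}\Big).$$

The groups containing $e$ have total weight $\sum_{i\in e}y_i^*/y^*(e)=1$, and $\sum_gx_gc(g)\le ay^*<\beta$. Lemma 3.1 and Theorem 3.4 give (ii) for the family (5).

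Let $S_i$ consist of the nodes of $S(\zeta)$ with position in $\Omega_i$. The arcs of $D_e$ within $S(\zeta)$ form a single cycle through $\bigcup_{i\in e}S_i$. This gives (i), and it shows that (5) defines a facet for the subhypergraph induced by $S(\zeta)$.

Now let $u\notin S(\zeta)$. Take a cover of $H_0$ of weight $\beta$. For each of its nodes $i$, delete from $S(\zeta)\cup\{u\}$ one node of $S_i$ that does not share a position with $u$. Every line now has an empty layer. The remaining set is therefore independent, contains $u$, and satisfies (5) with equality. Adding one such set for each $u$ to $|S(\zeta)|$ affinely independent tight subsets of $S(\zeta)$ shows that (5) defines a facet of the whole polytope. $\square$

The bound in (ii) is tight by Proposition 2.2. The two exclusions are necessary. Substitution turns bounds into consequences of bounds, and circuit inequalities into circuit inequalities. The latter are enforced in polynomial size, for instance by applying Theorem 4.2 below to each digraph.

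*Example 3.6.* Let $H_0$ be a triangle, with the facet $y_1+y_2+y_3\ge2$ and the point $y^*=(\frac12,\frac12,\frac12)$. Substitution gives the rank inequalities $x(S)\le|S|-2$, where $S=S_1\cup S_2\cup S_3$ and the union of any two of the three parts is a circuit. For three digraphs, enforcing these inequalities takes size $n^{\Theta(\log n)}$ in the worst case.

### 3.5. Application: Two digraphs

**THEOREM 3.7.** *There is an absolute constant $c>0$ such that $s_2(n,\beta)\ge n^{c\beta\log n}$ for all $\beta\ge5$ and $n\ge n_0(\beta)$. The bound already holds for inequalities with coefficients in $\{0,1\}$.*

*Proof.* Let $R$ be a connected loopless multigraph with minimum degree at least two, and orient its edges arbitrarily. Give its nodes charges in $\{0,1\}$ with odd sum. The *parity condition* at $u$ asks that the $0/1$ values on the edges at $u$ sum to its charge modulo two. No assignment to the edges satisfies all these conditions.

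*The pattern.* The types are the pairs $(u,\sigma)$, where $\sigma$ is an assignment to the edges at $u$ that satisfies the condition at $u$. Such a type has one slot of weight one for each edge at $u$. There are two kinds of lines.

- For each node $u$, a *node line* uses all slots of all types $(u,\sigma)$.
- For each edge $j$ and each $\iota\in\{0,1\}$, an *edge line* $(j,\iota)$ uses slot $j$ of $(u,\sigma)$ if $u$ is the tail of $j$ and $\sigma_j=\iota$, or if $u$ is the head of $j$ and $\sigma_j\ne\iota$.

Lines of the same kind are disjoint, so two digraphs suffice.

In a partition, the node line of $u$ lies in a group of some type $(u,\sigma^u)$. These groups together cost $2|E(R)|$. The assignments $\sigma^u$ disagree on some edge $j$. Then one of the two lines of $j$ lies in none of these groups, and its group costs at least one. Hence every partition costs at least $2|E(R)|+1$, which we take as the right side of (5).

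*Bounded $\beta$.* Let $R$ consist of two parallel edges, so that the right side is $5$. Weight $1/2$ on each of the four full groups covers every line once, at cost $4$. Lemma 3.1 and Theorem 3.4 give $s_2(n,5)\ge n^{\Omega(\log n)}$. Since $s_2$ is nondecreasing in $\beta$, it remains to treat $\beta$ above an absolute constant.

*Local distributions.* There is an $\varepsilon_0>0$ such that, for every large even $q$, some cubic graph $R$ on $q$ nodes has at least $\varepsilon_0|Z|$ edges leaving each set $Z$ of at most $q/2$ nodes [3]. Take the largest even $q$ with $3q+1\le\beta$, and let $t=\lfloor\varepsilon_0q/13\rfloor$.

If $Y$ is a set of at most $3t$ edges, then $R-Y$ has a component with more than $q/2$ nodes. Otherwise some union of components would have between $q/4$ and $q/2$ nodes, and fewer than $\varepsilon_0q/4$ edges would leave it. Choose $u^*$ in this large component. As $R$ is connected, some edge assignments violate the condition at $u^*$ only. Take one uniformly at random, and let $\tau_Y$ be the distribution of its restriction to $Y$.

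Flipping the values along a path in the large component shows that $\tau_Y$ does not depend on $u^*$. If $Y\subseteq Y'$, the large components are nested, so $\tau_Y$ is a marginal of $\tau_{Y'}$. For a set $A$ of at most $t$ nodes, write $\tau_A$ for $\tau_Y$ with $Y$ the set of edges meeting $A$. The conditions at all nodes of $A$ hold under $\tau_A$, because these nodes are isolated in $R-Y$.

*The certificate.* For $\sigma$ in the support of $\tau_A$, take the full groups of the types that $\sigma$ defines at the nodes of $A$. No two of them share a line. Let $\pi(A,\sigma)$ be their completion, and give it weight $\omega(A)\tau_A(\sigma)$, where

$$\omega(A)=\sum_{A'\supseteq A,\ |A'|\le t}(-1)^{|A'\setminus A|}.$$

This defines $\lambda$, and $\|\lambda\|\le3^q$. Exchanging sums gives $\sum_{A\supseteq A_0}\omega(A)=1$ whenever $|A_0|\le t$. By inclusion–exclusion, for $A_0\subseteq Z$ and $|Z|\le t$,

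$$\sum_{A:\ A\cap Z=A_0}\omega(A)=\begin{cases}1&\text{if }A_0=Z,\\0&\text{otherwise.}\end{cases}$$

Consider an event that depends only on $A\cap Z$ and on the values of $\sigma$ at the edges meeting $A\cap Z$. By the last identity and the consistency of the distributions, its total weight equals its probability when $A=Z$ and $\sigma$ is drawn from $\tau_Z$.

Whether a given group belongs to $\pi(A,\sigma)$ is such an event, with $|Z|\le2$. Hence the weights sum to one, and $\lambda(\Gamma)\ge0$ for $|\Gamma|\le r:=\lfloor t/2\rfloor$. Taking $Z$ to be one node, or the two ends of an edge, shows that every default group has weight zero and that the full groups at each node have total weight one. So $\sum_\pi\lambda_\pi c(\pi)=3q$, and $\lambda$ is an $r$-certificate with $\gamma=1$.

Here $|E|=4q$, $c^*=3$, and $\Delta=4$. The left side of (2) is at most $768\,q\,48^q(32/k)^{\rho-1}$, and $\rho-1\ge\varepsilon_0q/60$ for large $q$. Therefore one absolute constant $k$ is admissible for all large $q$. Since $r=\Omega(\beta)$, Theorem 3.4 completes the proof. $\square$

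Adding digraphs without arcs extends the bound to every $m\ge2$.

## 4. The case of one digraph

A *local distribution of level $t$* gives, for each set of at most $t$ nodes, a probability distribution on the states of that set, and these distributions are consistent under restriction. Conditioning on an event about $j$ nodes leaves a local distribution of level $t-j$. We use two kinds of states: labels in section 4.1 and orders in section 4.2.

### 4.1. A labeling lemma

Consider a network with positive integer arc capacities, and with integer bounds $0\le\operatorname{lo}(u)\le\operatorname{up}(u)\le r$ at its nodes. A *labeling* gives each node $u$ an integer $\ell(u)$ within its bounds. Its *cost* is the total capacity of the arcs $uv$ with $\ell(u)>\ell(v)$. For a local distribution of labelings of level at least two, the expected cost is defined arc by arc.

**LEMMA 4.1.** *Let $\gamma\ge0$ be an integer. If every labeling costs at least $\gamma$, then every local distribution of labelings of level $2\gamma+2$ has expected cost at least $\gamma$.*

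*Proof.* If $r=0$, then $\gamma=0$ and there is nothing to prove. Otherwise let $A=\{u:\operatorname{lo}(u)=r\}$ and $B=\{u:\operatorname{up}(u)<r\}$. Let $\kappa$ be the minimum capacity leaving a node set that contains $A$ and avoids $B$. Let $\kappa_0\le\kappa$ be the capacity of the arcs from $A$ to $B$. We show by induction on $r+t$ that any level

$$t\ge\max\{2,\ 2\gamma+2-\kappa-\kappa_0\}\tag{6}$$

suffices.

Let $\varphi$ be a maximum flow from $A$ to $B$, and put $\theta(u)=\Pr[\ell(u)=r]$. Then $\theta=1$ on $A$ and $\theta=0$ on $B$. The expected cost of an arc $uv$ is at least $\varphi_{uv}(\theta(u)-\theta(v))$, and these quantities sum to $\kappa$. We may therefore assume $\kappa<\gamma$, which gives $t\ge4$.

Let $R$ be an inclusionwise maximal node set attaining $\kappa$. Change all labels in $R$ to $r$. We claim that this does not increase the expected cost. No arc with tail outside $R$ becomes more expensive. The flow saturates the arcs leaving $R$ and vanishes on those entering it, so

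$$\sum_{uv:\ u\in R}\varphi_{uv}\big(\theta(u)-\theta(v)\big)=\kappa-\sum_{uv\text{ leaving }R}\varphi_{uv}\theta(v)=\sum_{uv\text{ leaving }R}\varphi_{uv}\big(1-\theta(v)\big).$$

The left side is at most the old expected cost of the arcs with tail in $R$, and the right side is their new expected cost. This proves the claim. We may thus raise the lower bounds so that $A=R$. This keeps $\kappa$ and does not decrease $\kappa_0$. Tightening bounds also preserves the hypothesis of the lemma.

Suppose that $\kappa_0<\kappa$. Then some arc goes from $R$ to a node $v\notin R\cup B$. Condition on whether $\ell(v)=r$.

- If $\ell(v)=r$, set $\operatorname{lo}(v)=r$. Then $\kappa$ increases, by the maximality of $R$.
- If $\ell(v)<r$, set $\operatorname{up}(v)=r-1$. Then $\kappa_0$ increases.

In both cases neither quantity decreases, so (6) holds at level $t-1$. By induction, each conditional expected cost is at least $\gamma$, and hence so is their average.

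Suppose finally that $\kappa_0=\kappa$. All arcs leaving $R$ then end in $B$, so they always cost $\kappa$ in total. Delete $R$, and truncate the remaining labels and upper bounds at $r-1$. Truncation makes no arc more expensive. Every labeling of the smaller network costs at least $\gamma-\kappa$, because giving label $r$ to $R$ adds exactly $\kappa$. By (6), $t\ge2(\gamma-\kappa)+2$. Induction gives expected cost at least $\kappa+(\gamma-\kappa)$. $\square$

### 4.2. A polynomial-size formulation

Let $D$ be a digraph on $V$. A *state* of $W\subseteq V$ consists of a set $I\subseteq W$ of *kept* nodes and a linear order $\prec$ on $I$ in which all arcs within $I$ go forward. Let $Q_t(D)$ be the set of vectors $x$, with $x_v=\Pr[v\text{ is kept}]$, that arise from local distributions of level $t$. Topological orders show that $P(D)\subseteq Q_t(D)$.

The probabilities of the states are nonnegative variables subject to linear equations. A set with a state is specified by a sequence of at most $t$ nodes and the length of its kept prefix. So $Q_t(D)$ is a formulation of size at most $(t+1)(n+1)^t$.

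**THEOREM 4.2.** *For $\beta\ge1$, the formulation $Q_{3\beta+2}(D)$ enforces every valid inequality of $P(D)$ of deficiency at most $\beta$. In particular, $s_1(n,\beta)\le n^{O(\beta)}$.*

*Proof.* Since $Q_t(D)$ shrinks as $t$ grows, it suffices to treat a valid inequality $ay\ge\beta$. Decreasing a coefficient by one decreases the minimum weight of a cover by at most one. We may therefore assume that this minimum is exactly $\beta$. Let $Z$ be the set of nodes of weight zero, and let $X$ be the set of nodes of positive weight in a minimum cover. Then $|X|\le\beta$, and every directed cycle meets $X\cup Z$.

Take a local distribution of level $3\beta+2$, and condition on the state of $X$. Let $u_1\prec\dots\prec u_r$ be the kept nodes of $X$, and let $X_0$ be the rest of $X$. Put $D'=D-Z-X_0$ and $\gamma=\beta-a(X_0)\ge0$. It suffices to show that the conditional expected weight of the nodes of $D'$ that are not kept is at least $\gamma$.

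Build a network with an arc $v^-v^+$ of capacity $a_v$ for each node $v$ of $D'$, and an arc $u^+v^-$ of capacity $\beta$ for each arc $uv$ of $D'$. Labels lie in $\{0,\dots,r\}$, subject to $\ell(u_j^+)\ge j$ and $\ell(u_j^-)\le j-1$.

Every labeling costs at least $\gamma$. This is clear if the label decreases along some arc $u^+v^-$. Otherwise, let $F=\{v:\ell(v^-)>\ell(v^+)\}$. Each directed cycle of $D'$ passes through some $u_j$ and so yields a path from $u_j^+$ to $u_j^-$. The label decreases somewhere on this path. Hence $F\cup X_0\cup Z$ is a cover, and $a(F)\ge\gamma$.

The state of $X\cup\{v\}$ defines labels as follows. If $v$ is kept, put

$$\ell(v^-)=|\{j:u_j\prec v\}|,\qquad\ell(v^+)=|\{j:u_j\preceq v\}|.$$

Otherwise put $\ell(v^-)=r$ and $\ell(v^+)=0$. This gives a local distribution of labelings of level $2\beta+2\ge2\gamma+2$. The label never decreases along an arc $u^+v^-$, and it decreases along $v^-v^+$ only if $v$ is not kept. So the expected weight in question is at least the expected cost, which is at least $\gamma$ by Lemma 4.1. $\square$

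For fixed $\beta$, linear programming over $Q_{3\beta+2}(D)$ gives a polynomial-time separation routine. It either returns a violated valid inequality, possibly of larger deficiency, or certifies that all valid inequalities of deficiency at most $\beta$ hold. In one digraph, this covers every inequality obtained by substitution from a fixed facet.

### 4.3. The order of the exponent

The matching lower bound is a routine application of Theorem 2.1 to the conflict graph of [6].

**PROPOSITION 4.3.** *There is an absolute constant $c>0$ such that $s_1(n,\beta)\ge n^{c\beta}$ for all $\beta\ge1$ and $n\ge n_0(\beta)$.*

*Proof.* A formulation is a full-dimensional polytope, so it has size at least $n$. We may thus assume that $\beta$ is large. Take $R$, $q$, $t$, and $\tau$ from the proof of Theorem 3.7. For an edge assignment $z$, let $f(z)$ be the number of violated parity conditions minus one. Then $f\ge0$ and $\deg f\le3$. The distributions $\tau_Y$ define a linear functional on polynomials of degree at most $3t$. It is nonnegative on conjunctions of at most $3t$ literals, and it takes the value $-1/2$ on $f+1/2$. Hence $\deg_+(f+1/2)>3t$.

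Form a digraph on the $4q\,8^b$ triples $(u,\sigma,p)$, where $(u,\sigma)$ is a type and $p$ assigns $b$-bit pointers to the edges at $u$. Join two triples by opposite arcs if they give some edge the same pointer but different values. For each $\xi$, the triples with $\sigma_j=\psi(\xi_j,p_j)$ on all three edges form an independent set.

For each $\zeta$, let $S$ be the set of the $4q$ triples whose pointers agree with $\zeta$. An independent subset of $S$ has at most one triple per node of $R$. It cannot have one for every node, since the parity conditions are inconsistent. So $x(S)\le q-1$ is valid, with deficiency $3q+1\le\beta$. Its slack at the independent set of $\xi$ is $f((\psi(\xi_j,\zeta_j))_j)$.

Take the largest $b$ with $4q\,8^b\le n$, and add isolated nodes. For large $n$, Theorem 2.1 gives size at least $2^{c_0b(3t-24)}-1=n^{\Omega(\beta)}$. $\square$

## 5. Conclusion

For the acyclic induced subgraph polytope, one linear program of polynomial size enforces all inequalities of a fixed deficiency. With a second digraph and deficiency at least five, the worst-case exponent grows by a factor of order $\log n$. With one digraph per circuit, substitution in any fixed facet other than a bound or a circuit inequality already forces size $n^{\Theta(\log n)}$.

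Two questions remain. Deficiency two is hard for three digraphs by Example 3.6, but we do not know whether deficiencies two, three, and four admit polynomial-size formulations for two digraphs. Also, our lower bounds do not exclude semidefinite formulations of polynomial size, or polynomial-time separation routines that do not come from a small linear program.
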